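# An Entropy Exponent for Sparse Structured Shrinkage on Word Counts, with an Application to Motif Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based motif finding relates gene expression to the counts of all words of a given length in promoter sequences. These counts satisfy many sparse linear identities, so the eigenvalue conditions behind existing guarantees for the lasso and the sparse structured shrinkage (SSS) estimator fail. We determine what the sparsity penalty does on this design. Suppose that the letters are independent with law $\pi$ on an alphabet of size $q$, and that $s$ words are relevant. Let $H$ be the entropy of the law proportional to $\sqrt\pi$, and put $\gamma=(\log q)/H$. Up to subpolynomial factors, the group lasso assigns non-vanishing effects to at most $s^\gamma$ words, and the prediction error of the lasso is at most $\sigma^2s^\gamma/n$. Both exponents are attained whenever the letter frequencies are unequal and within a factor of nine of each other. No structural penalty lowers the selection exponent. For equal frequencies $\gamma=1$, and the group lasso has the fast rate up to logarithms. The proofs rest on a density estimate for minimal cuts in weighted de Bruijn graphs.

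**Keywords:** De Bruijn graph; Group lasso; High-dimensional data; Motif analysis; Singular design; Sparsity

## 1 Introduction

Many regulatory motifs have been found by regressing gene expression on word counts (Bussemaker et al., 2001). For expression measured over time, Daye, Xie and Li (2012) used the varying-coefficient model
$$y_i(t)=\sum_w x_{iw}\beta_w^0(t)+\varepsilon_i(t),\qquad i=1,\dots,n, \tag{1}$$
where $x_{iw}$ is the standardized count of the word $w$ in the $i$th promoter. Their SSS estimator combines a group lasso penalty (Yuan and Lin, 2006) with a quadratic penalty on a graph of words.

Their consistency theorems assume a positive definite covariance matrix. For word counts this assumption is in doubt, because each occurrence of a word of length $k-1$ is preceded by one letter and followed by one letter. Apart from end effects, the $p=q^k$ counts of words of length $k$ therefore satisfy $p/q$ linear identities with at most $2q$ terms each. This degeneracy is classical (Good, 1953). It raises a basic question: if $s$ words matter, how many words does the estimator report, and how well does it predict?

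General theory does not answer this. Fast rates, and bounds of order $s$ on the selected model, require restricted or sparse eigenvalue conditions (Zhang and Huang, 2008; Bickel et al., 2009). Here these fail at bounded sparsity. Without them, the lasso can have a slow rate on specially constructed designs (Dalalyan et al., 2017; Zhang et al., 2017). Bellec (2018) and van de Geer (2018) give lower bounds in terms of a positive compatibility constant, whereas here that constant can be zero. The algorithms of Kelner et al. (2023, 2024) tolerate sparse dependencies, but their bounds grow with the number of small eigenvalues, which here is $p/q$. Related non-identifiability in position-specific sequence models is studied by Posfai et al. (2025). We know of no earlier fast rate or sparsity bound for these estimators that covers all sparse signals on word counts.

We show that both questions are governed by one number, the ratio $\gamma$ of two entropies. It exceeds one for every nonuniform letter law. The square root in its definition comes from the standardization of the counts.

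Section 2 describes the estimator and the design. Section 3 states the results on selection and prediction. Section 4 evaluates the exponent for DNA, and Section 5 discusses the limits of the results. The proofs are in the Appendix.

## 2 The SSS Estimator for Word Counts

### 2.1 The model and the estimator

We observe $n$ independent circular sequences of length $N\ge 2k-1$. Their letters are independent with law $\pi$, where all $\pi_a>0$ and $q\geq2$. For a word $w$ of length $k$, let $\pi(w)$ be the product of its letter probabilities and $X_{iw}$ its count. We standardize on the Poisson scale,
$$x_{iw}=\{X_{iw}-N\pi(w)\}/\sqrt{N\pi(w)}.$$

As in the fixed-knots theory of Daye et al. (2012), the coefficient functions lie in a fixed space of dimension $L$. In an orthonormal basis, (1) becomes
$$y_i=D\sum_wx_{iw}\beta^0_w+\varepsilon_i,\qquad \beta_w^0\in\mathbb R^L.$$
The matrix $D$ of basis values at the time points has full column rank. The errors are i.i.d., centered, of finite variance and independent of the sequences.

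Write $|\cdot|$ for Euclidean norms, $\|\beta\|=\sum_w|\beta_w|$ and $\|f\|_\infty=\max_w|f_w|$. The SSS estimator $\hat\beta$ is any minimizer of
$$\frac1{2n}\sum_i\Big|y_i-D\sum_wx_{iw}\beta_w\Big|^2+\lambda_1\|\beta\|+\frac{\lambda_2}2\Omega(\beta),$$
where $\Omega(\beta)=\sum a_{ww'}|\beta_w-\beta_{w'}|^2$ for graph weights $a_{ww'}\ge0$. It is the group lasso when $\lambda_2=0$, and the lasso when also $L=1$. Re-scaling $\hat\beta$ does not change the words selected.

Define
$$\nu_a=\frac{\sqrt{\pi_a}}{\sum_b\sqrt{\pi_b}},\qquad H=-\sum_a\nu_a\log\nu_a,\qquad \gamma=\frac{\log q}{H}\ge1 .$$
We also write $\nu$ for the product law on words of any length, and call $\nu(w)$ the *weight* of $w$.

### 2.2 Flows on the de Bruijn graph

The vertices of the de Bruijn graph are the words of length $k-1$. A word $w$ of length $k$ is an edge from its prefix $w^-$ to its suffix $w^+$. For a function $\varphi$ on vertices, put $\nabla\varphi_w=\varphi(w^+)-\varphi(w^-)$.

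Call $f=(f_w)$ a *flow* if $\sum_a\nu_af_{av}=\sum_a\nu_af_{va}$ at every vertex $v$. Equivalently,
$$\sum_w\nu(w)\langle f_w,\nabla\varphi_w\rangle=0\quad\text{for all }\varphi. \tag{2}$$
Let $\mathcal F_0$ be the space of flows with $\sum_w\nu(w)f_w=0$. Its orthogonal complement $\mathcal N$ consists of the arrays $\nu(w)(\nabla\varphi_w+\kappa)$, with $\kappa$ constant. We use the same symbols for scalar and $\mathbb R^L$-valued arrays. Let $\Sigma=\mathbb E x_ix_i^T$ and $\hat\Sigma=n^{-1}\sum_ix_ix_i^T$.

**Proposition 2.1.** *Each $x_i$ lies in $\mathcal F_0$, and the eigenvalues of $\Sigma$ on $\mathcal F_0$ lie in $[1,2k-1]$.*

Thus only $\beta^0+\mathcal N$ is identifiable. Let $\mathcal M_\alpha(\beta^0)$ be the set of minimizers of $\|\beta\|+\alpha\Omega(\beta)/2$ over $\beta^0+\mathcal N$.

**Proposition 2.2.** *Fix $k$ and $N$, and let $n\to\infty$. If $\lambda_1\to0$, $\sqrt n\lambda_1\to\infty$ and $\lambda_2/\lambda_1\to\alpha<\infty$, then the distance from $\hat\beta$ to $\mathcal M_\alpha(\beta^0)$ tends to zero in probability.*

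This is the tuning regime in Theorem 3.1 of Daye et al. (2012).

## 3 Theoretical Properties

Throughout, $c,C,C_0,\dots$ are positive constants depending only on $\pi$ and $D$, and $k$ exceeds such a constant. The support $S$ of $\beta^0$ has at most $s$ words, where $s\ge1$. For a sufficiently large $C_0$, put
$$M=s^\gamma\exp\{C_0(\log sk)^{3/4}(\log k)^{1/4}\}. \tag{3}$$
For uniform $\pi$, take instead $M=sk^{C_0}$. For every $\eta>0$ we have $M\le s^{\gamma+\eta}(\log p)^{C(\eta)}$. We use two conditions.

**A1** $\;M\pi_{\max}^k\le1$.

**A2** $\;\pi$ is not uniform, $\pi_{\max}\le9\pi_{\min}$, and $s^\gamma\le p^{1/4}$.

Both allow $s$ to be a power of $p$.

### 3.1 Model selection when $p$ is fixed

**Theorem 3.1.** *Under (A1), every element of $\mathcal M_0(\beta^0)$ has at most $M$ nonzero groups.*

**Theorem 3.2.** *Assume (A2), and let $\eta>0$ and $s\ge s_0(\pi,\eta)$. There is a $\beta^0$ with at most $s$ nonzero groups such that every element of $\mathcal M_0(\beta^0)$ has at least $s^{\gamma-\eta}$ nonzero groups. For every graph and every finite $\alpha$, the same holds for $\mathcal M_\alpha(t\beta^0)$ when $t>0$ is small enough.*

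Both theorems hold for every $L$. By Proposition 2.2, the false discoveries in Theorem 3.2 have estimated effects that stay away from zero as $n\to\infty$. More data do not remove them, and neither does thresholding at the noise level.

### 3.2 Prediction bounds when $p$ may exceed $n$

Define the prediction error and the noise scores by
$$R=\frac1n\sum_i\Big|D\sum_wx_{iw}(\hat\beta_w-\beta_w^0)\Big|^2,\qquad \zeta_w=\frac1n\sum_ix_{iw}D^T\varepsilon_i .$$

**Condition B.** $\|\zeta\|_\infty\le\lambda_1/4$ and $\max_{w,w'}|\hat\Sigma_{ww'}-\Sigma_{ww'}|\le c_0/M$, where $c_0$ is a small constant.

**Theorem 3.3.** *Assume (A1), and let $\lambda_1>0$ and $\lambda_2=0$.*

*(a) Suppose that $L=1$ or that $\pi$ is uniform. Under Condition B, $R\le C\lambda_1^2M$.*

*(b) Suppose that $L=1$ and that the hypotheses of Theorem 3.2 hold. There is a nonrandom $\beta^0$ with at most $s$ nonzero entries such that, under Condition B, $R\ge c\lambda_1^2s^{\gamma-\eta}/k$.*

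Condition B asks only for concentration. For example, suppose that $N\pi_{\min}^k\ge1$ and that the errors have independent $N(0,\sigma^2)$ entries. The condition then holds with probability at least $1-2/p$ when $n\ge M^2k^C$ and $\lambda_1=C\sigma\sqrt{(\log p)/n}$; see Appendix A.1. This permits $p\gg n$.

Best subset selection has error $O(\sigma^2s\log p/n)$ on every design (Raskutti et al., 2011). The lasso therefore matches it up to logarithms for uniform letters. Under (A2), it loses the factor $s^{\gamma-1}$, up to subpolynomial terms.

## 4 Application to DNA Motif Finding

For DNA with $\pi_A=\pi_T$ and $\pi_C=\pi_G$, the ratio bound in (A2) covers every GC content from 10% to 90%.

| GC content | 50% | 38% (about that of yeast) | 20% | 10% |
|---|---|---|---|---|
| $\gamma$ | 1 | 1.005 | 1.043 | 1.104 |

At the base composition of yeast, the singularity of the design costs very little in the exponent. This is an asymptotic conclusion. Our constants are too large to give numerical guarantees at $k=7$.

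The worst-case signals have the form of motifs. They consist of a fixed core $u$ with a flank of $r$ letters on one side or the other. About $e^{rH}$ flanks carry almost all the weight of the penalty. The estimator lowers the penalty by trading these for nearly $q^r$ rare words containing $u$, without changing the fit. The relation $q^r=(e^{rH})^\gamma$ explains the exponent.

## 5 Discussions and Extensions

We have identified the worst-case exponent of the sparsity penalty on word counts, for both selection and prediction. Three cases remain open. We do not know whether $\gamma$ is sharp when $\pi_{\max}>9\pi_{\min}$. The prediction bound is not proved when $L>1$ and $\pi$ is nonuniform. Our upper bounds also exclude a structural penalty of the same order as $\lambda_1$.

The model is idealized. Circular sequences remove end effects, words are not merged with their reverse complements, and the Poisson scale differs from the exact standard deviation, mainly for self-overlapping words. We make no claim about those variants or about Markov backgrounds.

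## Appendix

Lemma A.2 is modeled on De Giorgi's density estimate for minimal surfaces (see Giusti, 1984). Inequality (10) is of Caccioppoli type, and (9) uses random canonical paths (cf. Diaconis and Stroock, 1991). The proof of Theorem 3.3(b) uses the large-signal idea of Bellec (2018).

Below, $\Pi$ is the orthogonal projection onto $\mathcal F_0$, and $P$ is the projection onto the unit ball of $\mathbb R^L$. Since $\nu_{\max}\le\pi_{\max}$, (A1) implies $\nu(S)\le k^{-8}$.

### A.1 The design

*Proof of Proposition 2.1.* The array $\nu(w)x_{iw}$ is proportional to $X_{iw}-N\pi(w)$, which is conserved at vertices and sums to zero. Hence $x_i\in\mathcal F_0$.

For $f\in\mathcal F_0$, put $F(w)=f_w/\sqrt{\pi(w)}$. Then $F$ has mean zero under $\pi$, and
$$f^T\Sigma f=\sum_{|j|<k}\mathbb E F(W_0)F(W_j),$$
where $W_j$ are successive windows of a sequence. The central term is $|f|^2$, and no term is larger. By conservation, the signed measure $\pi F$ has the same marginal on all consecutive blocks of a given length. Conditioning on the overlap of $W_0$ and $W_j$ thus writes each term as the expectation of a square. ∎

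For any $\beta^*\in\beta^0+\mathcal N$ and $e=\hat\beta-\beta^*$, the definition of $\hat\beta$ gives
$$R/2\le\langle\zeta,e\rangle+\lambda_1(\|\beta^*\|-\|\hat\beta\|)+\lambda_2\{\Omega(\beta^*)-\Omega(\hat\beta)\}/2. \tag{4}$$

*Proof of Proposition 2.2.* Take $\beta^*\in\mathcal M_\alpha(\beta^0)$. We have $\zeta\in\mathcal F_0$ and $\zeta=O_p(n^{-1/2})$. Also $R\ge c|\Pi e|^2$ with probability tending to one. By (4), the value of $\|\cdot\|+\lambda_2\Omega/(2\lambda_1)$ at $\hat\beta$ exceeds its value at $\beta^*$ by at most $O_p\{1/(n\lambda_1)\}$, and $\Pi e=o_p(1)$. So $\hat\beta$ is bounded in probability, and compactness gives the claim. ∎

*Condition B.* The windows of a sequence split into at most $2k$ families of disjoint windows. If $N\pi_{\min}^k\ge1$, Bernstein's inequality bounds the $L^m$ norm of $x_{iw}$ by $Ckm$. Apply the Marcinkiewicz–Zygmund inequality with $m$ of order $k$, followed by a union bound. This gives $\max|\hat\Sigma-\Sigma|\le k^C/\sqrt n$ with probability at least $1-1/p$. Since $\Sigma_{ww}\le1+2\sum_{j\ge1}\pi_{\max}^j$, a Gaussian tail bound controls $\zeta$.

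### A.2 Three lemmas on flows

**Lemma A.1.** *Let $f$ be a flow with $\|f\|_\infty\le1$. Suppose that, for $w\notin S$,*
$$\langle f_w,\nabla\varphi_w+\kappa_w\rangle=|\nabla\varphi_w+\kappa_w|,\qquad |\kappa_w|\le\bar\kappa .$$

*(a) For each $t>0$, some $z\in\mathbb R^L$ satisfies $\nu(|\varphi-z|>t)\le Ck^2\{\nu(S)+\bar\kappa/t\}$.*

*(b) For any $z$ and $t>0$ with $\nu(|\varphi-z|>t)\le1/2$,*
$$\nu(|\varphi-z|>2t)\le Ck\{\nu(S)+(\bar\kappa/t)\,\nu(|\varphi-z|>t)\}.$$

*Proof.* Edges with $\nabla\varphi_w=0$ contribute nothing below. On the others, put $d_w=\nabla\varphi_w/|\nabla\varphi_w|$. For $w\notin S$, the hypothesis gives $|f_w-d_w||\nabla\varphi_w|\le2\bar\kappa$. So if $T$ is a $1/t$-Lipschitz function of $\varphi$, then
$$\langle f_w,\nabla T_w\rangle\ge\langle d_w,\nabla T_w\rangle-2\bar\kappa/t. \tag{5}$$
Let $V,V'$ be independent vertices with law $\nu$. The word $VV'$ spells a path of $k-1$ edges, each with law $\nu$.

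(a) Let $T=P\{(\varphi-z)/t\}$. Choose $z$ to minimize the corresponding expected Huber loss, so that $\mathbb ET(V)=0$.

For points $x,y$, write $x=(1+a)Px$ and $y=(1+b)Py$ with $a,b\ge0$. Here $a>0$ only if $|Px|=1$, and likewise for $b$. Then
$$\langle x-y,Px-Py\rangle\ge\{1+(a+b)/2\}|Px-Py|^2\ge|x-y||Px-Py|^2/2 .$$
Thus $\langle d_w,\nabla T_w\rangle\ge|\nabla T_w|^2/2$. By (2) and (5), $\sum\nu(w)|\nabla T_w|^2\le C\{\nu(S)+\bar\kappa/t\}$. Finally,
$$2\nu(|\varphi-z|>t)\le\mathbb E|T(V)-T(V')|^2\le k^2\sum\nu(w)|\nabla T_w|^2.$$

(b) Take $z=0$ and $T=\min\{(|\varphi|/t-1)_+,1\}\,\varphi/|\varphi|$. The Jacobian of this map is positive semidefinite with norm at most $1/t$. It is at least $I/(3t)$ on the shell $3t/2<|\varphi|<2t$.

Let $\psi$ be $2|\varphi|/t-3$, clipped to $[0,1]$. Integration along a segment gives $\langle d_w,\nabla T_w\rangle\ge|\nabla\psi_w|/6$. Only edges that meet $\{|\varphi|>t\}$ have $\nabla T_w\ne0$. Hence (2) and (5) give
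$$\sum\nu(w)|\nabla\psi_w|\le C\{\nu(S)+(\bar\kappa/t)\nu(|\varphi|>t)\}.$$
Now use $\nu(|\varphi|>2t)\le\mathbb E|\psi(V)-\psi(V')|\le k\sum\nu(w)|\nabla\psi_w|$. ∎

A *core* of *height* $h$, where $0\le h\le k-1$, is a word $u$ of length $k-1-h$. Pad it on each side with $h+1$ independent $\nu$-letters. The result spells a path with vertices $V_{-1},\dots,V_{h+1}$, in which the edge $E_j$ joins $V_{j-1}$ to $V_j$. The vertices $V_0,\dots,V_h$ contain $u$. We call $V_0$ and $V_h$ the *ends*. They are independent.

Given $V_j$, for $0\le j\le h$, the letters on either side of it have law $\nu$. So, for a flow $f$ and any function $\Psi$ on vertices, summation by parts gives
$$\mathbb E\sum_{j=1}^h\langle f_{E_j},\nabla\Psi_{E_j}\rangle=\mathbb E\langle f_{E_{h+1}},\Psi(V_h)\rangle-\mathbb E\langle f_{E_0},\Psi(V_0)\rangle. \tag{6}$$
For $\psi$ with values in $[0,1]$, define
$$\Delta_u(\psi)=\mathbb E\Big\{\sum_{j=1}^h|\nabla\psi_{E_j}|-\psi(V_0)-\psi(V_h)\Big\}.$$
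A *trim* of $u$ is obtained by deleting its first letter, its last letter, or both. Put $\delta=\nu_{\min}^2/(4k)$ and $\delta_*=\delta^2/4$.

**Lemma A.2 (density).** *Let $\psi_0,\dots,\psi_k$ take values in $[0,1]$, with $\psi_{i+1}=1$ wherever $\psi_i>0$. Let $v$ be a vertex with $\psi_0(v)=1$. Let $\mathcal U$ be a set of subwords of $v$ that contains $v$, and suppose that $\Delta_u(\psi_i)\le2\delta_*$ for all $u\in\mathcal U$ and all $i$. Then some $u\in\mathcal U$ has both of these properties:*

1. *At one of its ends, $\psi_k=1$ with probability at least $\delta_*$.*
2. *It has length at most one, or it has a trim outside $\mathcal U$.*

*Proof.* Let $A_i=\{\psi_i=1\}$ and $\delta_i=\delta(1-1/k)^i$, so that $\delta/4\le\delta_i\le\delta$ for $i\le k$. Starting from $v$, we construct successive trims in $\mathcal U$ such that the $i$th has an end in $A_i$ with probability at least $\delta_i$. We stop when property 2 holds, which takes fewer than $k$ steps.

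Suppose that the $i$th core $u$ fails property 2. By symmetry, assume $\mathbb P(V_h\in A_i)\ge\delta_i$. If $\mathbb P(V_{h+1}\in A_{i+1})\ge\delta_{i+1}$, delete the first letter. If instead $\mathbb P(V_{-1}\in A_{i+1})\ge1/2$, delete the last letter.

If neither holds, independence of the two paddings gives
$$\mathbb P(V_{-1}\notin A_{i+1},\ V_h\in A_i,\ V_{h+1}\notin A_{i+1})\ge\delta_i/(2k).$$
In this case delete both letters, obtaining $u'$. Let $G$ be the event that the path of $u'$ has both ends outside $A_{i+1}$ and visits $A_i$ between them. The padding restores the two deleted letters with probability at least $\nu_{\min}^2$. Hence $\mathbb P(G)\ge2\delta\delta_i$.

The random variable defining $\Delta_{u'}(\psi_i)$ is at least $2$ on $G$. It is always at least $-2$, and it is nonnegative unless both ends lie in $A_{i+1}$. Let $\mu,\mu'$ be the probabilities that the two ends lie in $A_{i+1}$. By their independence,
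$$\mu\mu'\ge\mathbb P(G)-\delta_*\ge\delta\delta_i\ge\delta_i^2.$$
So $\max(\mu,\mu')\ge\delta_{i+1}$. ∎

For a $\nu$-random word $Y$ of length $j$, Hoeffding's inequality states that
$$\mathbb P(|\log\nu(Y)+jH|>x)\le2e^{-cx^2/j}. \tag{7}$$
For $\ell\ge\log k$, put $\Xi_\ell=\exp\sqrt{\ell\log k}\geq k$. Taking $x=C\sqrt{j\log k}$ in (7) gives the following fact.

> (8) If a set of words of length $j$ has $\nu$-mass at least $k^{-4}$ and at most $e^\ell$ elements, then $j\le C\ell$ and the set has at least $e^{jH}\Xi_\ell^{-C}$ elements.

Call a core *rich* if $\sum_{j=1}^h\mathbb P(E_j\in S)>\delta_*/2$.

**Lemma A.3.** *If $\ell\ge\log(sk)$, at most $s^\gamma\Xi_\ell^C$ vertices contain a rich core. For uniform $\pi$, the bound is $sk^C$.*

*Proof.* A rich core has $\mathbb P(E_j\in S)\ge k^{-4}$ for some $j$. By (8), it occurs at one fixed position in at least $e^{hH}\Xi_\ell^{-C}$ words of $S$. So there are at most $kse^{-hH}\Xi_\ell^C$ rich cores of height $h$, and none unless $e^{hH}\le s\Xi_\ell^C$. Each lies in at most $kq^h=ke^{\gamma hH}$ vertices. Sum over $h$. For uniform $\pi$, (8) holds with $k$ in place of $\Xi_\ell$. ∎

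### A.3 Proof of Theorem 3.1

Let $\beta_w=\beta^0_w+\nu(w)(\nabla\varphi_w+\kappa)$ belong to $\mathcal M_0(\beta^0)$. By optimality, some $f\in\mathcal F_0$ has $\|f\|_\infty\le1$ and $\langle f_w,\beta_w\rangle=|\beta_w|$ for all $w$. Thus Lemma A.1 applies.

We first show that $\kappa=0$. Otherwise take $t=k^5|\kappa|$. Lemma A.1(a) gives a $z$ with $\nu(|\varphi-z|>t)\le Ck^{-3}$. Part (b) then gives $\nu(|\varphi-z|>2t)\le Ck^{-7}$.

Project $\varphi$ onto the ball of radius $2t$ about $z$ to obtain $\tilde\varphi$, and put $g=\nabla\tilde\varphi+\kappa$. Then $|g_w|\le5t$ and $\sum\nu(w)g_w=\kappa$. Moreover, $\langle f_w,g_w\rangle=|g_w|$ outside a set of edges of mass at most $Ck^{-7}$. Since $f\in\mathcal F_0$,
$$0=\sum\nu(w)\langle f_w,g_w\rangle\ge|\kappa|-Ctk^{-7}>0,$$
a contradiction.

Now apply Lemma A.1(a) with $\bar\kappa=0$ and with $t$ less than half of every distance between distinct values of $\varphi$. We obtain a value $z$ such that $A=\{\varphi\ne z\}$ has mass at most $Ck^{-6}$.

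Put $\Psi=(\varphi-z)/|\varphi-z|$ on $A$, and $\Psi=0$ elsewhere. For $w\notin S$ we have $\langle f_w,\nabla\Psi_w\rangle\ge|(\nabla1_A)_w|$. Indeed, the left side is $1$ when exactly one endpoint is in $A$, and is nonnegative otherwise by monotonicity of $x/|x|$. On $S$ the inequality fails by at most $3$. By (6), $\Delta_u(1_A)\le2\delta_*$ for every core $u$ that is not rich.

Suppose that some $v\in A$ contains no rich core. Apply Lemma A.2 with every $\psi_i=1_A$ and with $\mathcal U$ the set of all subwords of $v$. The resulting core has length at most one, so $\nu(A)\ge\nu_{\min}\delta_*\ge ck^{-2}$. This is impossible.

Lemma A.3 therefore bounds $|A|$. Finally, $\beta$ has at most $s+2q|A|\le M$ nonzero groups. ∎

### A.4 Proof of Theorem 3.2

**Lemma A.4.** *Assume (A2), and let $\eta_0>0$. Rank the words of length $d$ by decreasing weight. For large $d$, there is an exchangeable pair $(Y,Y')$ of such words, each with law $\nu$, such that $\operatorname{rk}(Y)\operatorname{rk}(Y')\le e^{2d(H+\eta_0)}$ almost surely.*

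*Proof.* Let $\nu^{(t)}$ be the letter law proportional to $\nu^t$. Write $H_t$ for its entropy, $I_t$ for its divergence from $\nu$, and $v_t$ for the variance of $\log\nu_a$ under it. Then
$$H_t'=-tv_t,\qquad I_t'=(t-1)v_t,\qquad |v_t'|\le(\log3)v_t .$$
The last bound holds because $v_t'$ is a third central moment and $\nu_{\max}\le3\nu_{\min}$. It follows that
$$H_1-H_2\ge v_1\int_0^1(1+x)3^{-x}dx>0.85\,v_1,$$
$$H_0-H_1\le v_1\int_0^1(1-x)3^xdx<0.75\,v_1 .$$
So for each $t\in[0,1]$ there is a $t'\in[1,2]$ with $H_t+H_{t'}=2H$.

Regard $I_t$ as a function of $H_t$. It vanishes with its first derivative at $H$. Its second derivative is $1/(t^3v_t)$. This decreases in $t\in(0,2]$ because $3/2>\log3$, and so it increases with the entropy. Hence $I_{t'}\le I_t$.

Let $Q(x)$ be the least number of words of length $d$ with total mass at least $x$. For $0<x\le1/2$, choose $t\in[0,1]$ with $I_t=\min\{I_0,d^{-1}\log(1/x)\}$. Chernoff's bound gives $Q(1-x)\le e^{dH_t}$.

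We also have $Q(x)\le e^{d(H_{t'}+2\eta_0)}$ for large $d$, uniformly in $x$. If $H_{t'}+\eta_0\ge H$, this follows from (7). Otherwise, choose $t''\in(1,t')$ with $H_{t''}=H_{t'}+\eta_0$. Then $I_{t''}\le I_{t'}-c(\eta_0)$. A type class near $\nu^{(t'')}$ has mass at least $e^{-dI_{t'}}\ge x$ and has the required size.

Finally, let $Y,Y'$ have ranks $Q(U)$ and $Q(1-U)$, where $U$ is uniform on $(0,1)$. ∎

*The signal.* Choose $\eta_0$ with $\gamma_0=(\log q)/(H+2\eta_0)>\max(1,\gamma-\eta)$, and fix a large $d$. The variable
$$\omega=\tfrac12\log\{\operatorname{rk}(Y)/\operatorname{rk}(Y')\}$$
is symmetric, and $\omega\ge\log\operatorname{rk}(Y)-d(H+\eta_0)$.

Fix $J$ so large that $\vartheta=2\max|\omega|/J<\nu_{\min}^d/2$. Let $\chi(x)$ be $x/J$ clipped to $[-1,1]$. Let $r=md$ be the largest multiple of $2d$ with $2e^{J+r(H+2\eta_0)}\le s$. Then $r\le k/4$, and $q^r$ is of order $s^{\gamma_0}$.

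Regard a word $z$ of length $r$ as $m$ blocks $z_l$ of length $d$, and put
$$T=\Big\{z:\sum_l\log\operatorname{rk}(z_l)<r(H+\eta_0)+J\Big\}.$$
Since $\sum_y1/\operatorname{rk}(y)\le1+d\log q\le e^{d\eta_0}$, we have $2|T|\le s$.

Name two letters $0$ and $1$. Let $u=0\cdots01\cdots1$ have length $k-r$, with runs as equal as possible. Two occurrences of $u$ cannot overlap. For a unit vector $\theta\in\mathbb R^L$, set
$$\beta_w^0=\nu(w)(1_{Tu}-1_{uT})(w)\,\theta,\qquad \beta_w^*=\nu(w)(1_{uT^c}-1_{T^cu})(w)\,\theta .$$
Their difference lies in $\mathcal N$: take $\varphi=\theta$ on the vertices containing $u$, and $\varphi=0$ elsewhere. We construct a scalar flow $f$ certifying that $\beta^*$ is optimal.

*The flow on words containing $u$.* Let $A,B$ be independent $\nu$-words of length $r$. Extend their blocks to independent copies of $(Y,Y')$, giving variables $\omega_l^A$ and $\omega_l^B$. Let $G_0,\dots,G_r$ be the windows of length $k$ in $AuB$. Put
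$$g_i=\mathbb E\Big\{\chi\Big(\sum_{l\le i}\omega_l^B-\sum_{l>i}\omega_l^A\Big)\,\Big|\,A,B\Big\}.$$
This is a function of $G_{id}$.

Condition on the blocks common to $G_{(i-1)d}$ and $G_{id}$. By symmetry of $\omega$, the variables $g_{i-1}$ and $g_i$ have the same conditional mean $\mu$. Each has oscillation at most $\vartheta$. Choose $\varsigma=\pm1$ with $\varsigma\mu=|\mu|$, and put $x=1-|\mu|$. For $(i-1)d\le j\le id$, define $f$ by
$$1-\varsigma f_{G_j}=\mathbb E(1-\varsigma g_{i-1}\mid G_j)\;\mathbb E(1-\varsigma g_i\mid G_j)\,/\,x .$$
The right side is taken to be zero when $x=0$.

This agrees with $g_{i-1}$ and $g_i$ at the two extreme values of $j$. Given the common blocks, the first factor depends only on the remaining part of the $i$th block of $A$. The second depends only on the revealed part of the $i$th block of $B$. So averaging $f_{G_j}$ over its first letter gives the same result as averaging $f_{G_{j+1}}$ over its last letter. This is conservation at the vertices containing $u$.

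Each factor lies between $0$ and $\min(x+\vartheta,\ x\nu_{\min}^{-d})$. The right side is therefore at most $16/9$ if $x\ge3\vartheta$, and at most $4\vartheta\nu_{\min}^{-d}<2$ otherwise. Hence $|f_{G_j}|\le1$, with strict inequality whenever $|g_{i-1}|,|g_i|<1$.

Write $F(z)=f_{uz}=-f_{zu}$. Then $F$ has $\nu$-mean zero, and $F=1$ outside $T$.

*The flow on the other words.* Let $Z$ be a $\nu$-word of length $k-1$, conditioned not to contain the word formed by the last $k-2r$ letters of $u$. The conditioning event has probability $1-o(1)$.

For each $z$, send the signed mass $\nu(uz)F(z)$ along the path spelled by $uzZ$, omitting its first edge, and average over $Z$. None of these edges contains $u$. The net mass arriving at each terminal vertex is zero, because $F$ has mean zero. Feed the edges $zu$ by the mirror-image construction. Define $\nu(w)f_w$ to be the total mass through $w$. Then $f$ is a flow. Each step, and each position of $u$, carries total mass zero, so $f\in\mathcal F_0$.

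The $j$th step on either side contributes at most $(1+o(1))\nu_{\max}^{\min(j,k-r)}$ to $|f_w|$. Fix a large $j_0$, and let $u^\circ$ be $u$ with $j_0$ letters removed from each end. Each of the $2j_0$ steps with $j\le j_0$ requires $w$ to contain $u^\circ$ at a particular position. These positions are distinct and differ by at most $r+2j_0$. Since $u^\circ$ cannot overlap itself, at most one such step contributes. Therefore
$$|f_w|\le(1+o(1))\Big(\nu_{\max}+2\sum_{j>j_0}\nu_{\max}^j+2k\nu_{\max}^{k-r}\Big)<1 .$$

*Every minimizer has large support.* We have $\langle f\theta,\beta^*\rangle=\|\beta^*\|$, so $\beta^*\in\mathcal M_0(\beta^0)$. Moreover, every $\beta\in\mathcal M_0(\beta^0)$ vanishes where $|f_w|<1$. Write $\beta_w=\beta_w^*+\nu(w)(\nabla\varphi_w+\kappa)$. The loop $1^k$ shows that $\kappa=0$. Hence $\nabla\varphi_w=0$ wherever $|f_w|<1$.

Let $a$ consist of $m/2$ blocks, and let $b$ be a rearrangement of these blocks. For each block $y$, fix a partner $y'$ with $\mathbb P(Y=y,Y'=y')>0$. Form $a'$ from the partners of the blocks of $a$, in order.

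Consider the path spelled by $a\,u\,b\,a'\,1^{k-1}$. At every block boundary, the argument of $\chi$ is zero with positive conditional probability. To see this, pair each block $y$ of $a$ or $b$ with $y'$, and each block $y'$ of $a'$ with $y$. So $|f|<1$ on the whole path, and $\varphi$ agrees at its endpoints.

The path spelled by $a\,u\,b\,a\,1^{k-1}$ has the same endpoints. If $ba\notin T$, the sum of $\beta_w/\nu(w)$ along it is therefore $\theta$. So $\beta$ is nonzero on one of its edges, and that edge must contain $u$. Such an edge determines the pair $(a,b)$.

By the Cauchy–Schwarz inequality over block types, there are at least $q^r/(m+1)^{q^d}$ pairs $(a,b)$. At most $s$ of them have $ba\in T$. This leaves at least $s^{\gamma-\eta}$ pairs for large $s$.

Finally, $\mathcal M_\alpha(t\beta^0)=t\mathcal M_{t\alpha}(\beta^0)$. As $t\to0$, the sets $\mathcal M_{t\alpha}(\beta^0)$ remain bounded and their limit points lie in $\mathcal M_0(\beta^0)$. Support size is lower semicontinuous, which proves the last assertion. ∎

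### A.5 Changing a flow on $S$

The next lemma replaces the restricted eigenvalue condition. Let $M_1$ be defined like $M$, with a suitable constant $C_1$ that does not depend on $C_0$. We choose $C_0$ afterwards, much larger than $C_1$.

**Lemma A.5.** *Assume (A1), and suppose that $L=1$ or that $\pi$ is uniform. Let $f^*$ and $\xi$ be flows with $\|f^*\|_\infty\le1$ and $\|\xi\|_\infty\le3/4$. There is a flow $f$ with $\|f\|_\infty\le1$, $f=f^*$ on $S$, and $|f-\xi|^2\le M_1$.*

*Proof.* For $0\le\rho<1$, minimize $|f-\xi|^2$ over flows with $\|f\|_\infty\le1$ that equal $\xi+\rho(f^*-\xi)$ on $S$. Call the minimum $\mathcal E=\mathcal E(\rho)$. It is convex in $\rho$ and at most $\rho^2|f^*-\xi|^2$, so it is continuous on $[0,1)$.

We shall prove, for a suitable $C$, that
$$(\mathcal E+s)\pi_{\max}^k\le k^{-C}\quad\Longrightarrow\quad\mathcal E+s\le M_1 .$$
By (A1), the premise holds whenever $\mathcal E+s\le2M_1$. Since $\mathcal E(0)=0$, continuity then gives the bound for all $\rho<1$. Letting $\rho\to1$ proves the lemma by compactness.

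The flow $\xi+\rho(f^*-\xi)$ is strictly feasible. So there is a Lagrange multiplier $\varphi$ such that the minimizer satisfies
$$f_w=P(\xi_w+g_w)\quad\text{for } w\notin S,\qquad\text{where } g_w=\nu(w)\nabla\varphi_w .$$

*Step 1: centering.* Put $\tau=k^4$. We show that, after subtracting a constant from $\varphi$, the set $B=\{v:\nu(v)|\varphi(v)|>\tau\}$ satisfies
$$|B|\le k^C(\mathcal E+s). \tag{9}$$

If $w\notin S$ and $|g_w|>1$, then $|f_w-\xi_w|\ge1/4$. So at most $m=s+16\mathcal E$ edges have $|g_w|>1$. Call $v$ *spoiled* if the path spelled by $vv'$ contains such an edge for some $v'$ that differs from $v$ in one letter. An edge and its position on this path determine $v$ up to one letter. So at most $Ck^2m$ vertices are spoiled. Every edge on the path has weight at least $\nu_{\min}^2\nu(v)$. Hence $|\varphi(v)-\varphi(v')|\le Ck/\nu(v)$ when $v$ is not spoiled.

Group the vertices into type classes $\mathcal T$ according to their letter counts. Write $\nu_{\mathcal T}$ for the common weight of the words in $\mathcal T$. Call two types *close* if each count differs by at most three.

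Take independent uniform words from close types $\mathcal T$ and $\mathcal T'$. Join them by $O(1)$ substitutions and at most $k$ transpositions, each performed as two substitutions. Choose this route uniformly at random. By permutation symmetry, each word on the route is uniform given its type. Its class has size within a factor $k^C$ of $|\mathcal T|$. So the route meets a spoiled vertex with probability at most $k^Cm/|\mathcal T|$.

Taking $\mathcal T'=\mathcal T$, we find $z_{\mathcal T}$ such that $|\varphi-z_{\mathcal T}|\le Ck^2/\nu_{\mathcal T}$ on all but $k^Cm$ words of $\mathcal T$. For close types that both have at least $k^{C'}m$ words, with $C'$ large, we also obtain $|z_{\mathcal T}-z_{\mathcal T'}|\le Ck^2/\nu_{\mathcal T}$.

Discard the types with fewer than $k^{C''}m$ words, where $C''$ is much larger than $C'$. There are at most $k^q$ types, so this is allowed in (9). If any remain, let $\mathcal T_*$ maximize $\nu_{\mathcal T}$ among them.

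Join any remaining $\mathcal T$ to $\mathcal T_*$ by $k$ steps between close types, obtained by rounding points of the segment between them. The logarithm of a class size is $k-1$ times its entropy, up to $O(\log k)$. By concavity of entropy, all these classes have at least $k^{C'}m$ words. By linearity of the log-weight, their weights are at least $c\nu_{\mathcal T}$. Hence $|z_{\mathcal T}-z_{\mathcal T_*}|\le Ck^3/\nu_{\mathcal T}$. Subtracting $z_{\mathcal T_*}$ proves (9).

Under the premise, (9) gives $\nu(B)\le k^{-3}$.

*Step 2: an energy bound.* For $\Gamma\ge1$, let $Z=\{v:\nu(v)|\varphi(v)|>\Gamma\tau\}$. Apply (2) to the flow $f-\xi$ and the function $\varphi1_{Z^c}$. An edge outside $S$ that does not meet $Z$ contributes
$$\langle f_w-\xi_w,g_w\rangle\ge|f_w-\xi_w|^2,$$
since $P$ is firmly nonexpansive. There are at most $s+2q|Z|$ other edges. Each contributes at least $-4\Gamma\tau$ and has $|f_w-\xi_w|\le2$. Thus
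$$\mathcal E\le C\Gamma\tau(s+|Z|). \tag{10}$$
It remains to bound $|Z|$ with a gain better than $1/\Gamma$.

*Step 3: uniform $\pi$.* Outside $S$, the vector $g_w+\xi_w-f_w$ is a nonnegative multiple of $f_w$, and it vanishes unless $|f_w|=1$. So Lemma A.1 applies with $\bar\kappa=2p$.

Put $n(x)=|\{v:\nu(v)|\varphi(v)|>x\}|$. Lemma A.1(b) gives $n(2x)\le Ck\{s+n(x)/x\}$ for $x\ge\tau$. For $\Gamma\geq4$, two applications give $|Z|\le Ck^2(s+|B|/\Gamma^2)$. Take $\Gamma$ to be a large power of $k$. Then (9) and (10) yield $\mathcal E\le sk^C+(\mathcal E+s)/2$, as required.

*Step 4: $L=1$.* Put
$$\ell=\log\{k(\mathcal E+s)\},\qquad \Xi=\Xi_\ell,\qquad \Gamma=\exp\{C_4\ell^{3/4}(\log k)^{1/4}\}\ge\Xi^{C_4}.$$
The constants $C_2,C_3,C_4$ are chosen in that order.

Call a core *marked* if one of its ends lies in $B$ with probability at least $\delta_*/2$. By (8) and (9), marked cores have height at most $C_2\ell-2$. There are at most $|B|e^{-hH}\Xi^C$ marked cores of height $h$. Since $\nu(B)\le k^{-3}$, each has length at least two.

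Let $v\in Z$ contain no rich core. By symmetry, assume $t=\varphi(v)>0$. Put $t_i=t\{1-i/(2k+2)\}$. Let $\psi_i$ be $(\varphi-t_{i+1})/(t_i-t_{i+1})$, clipped to $[0,1]$. Let $\mathcal U$ consist of the subwords $u$ of $v$ whose heights satisfy
$$h\le C_2\ell\qquad\text{and}\qquad t\,\nu(u)e^{-hH}\ge\Xi^{C_3}.$$
Then $v\in\mathcal U$. By (7), we can choose $C_3$ so that, for $u\in\mathcal U$, all edges and vertices on its path have weight at least $k^5/t$, except with probability $\delta_*/(4k)$.

We check the hypothesis of Lemma A.2. By (6),
$$\Delta_u(\psi_i)\le\mathbb E\sum_{j=1}^h\big\{|(\nabla\psi_i)_{E_j}|-f_{E_j}(\nabla\psi_i)_{E_j}\big\}.$$
Each summand is at most $2$. At an edge $w\notin S$ with $|g_w|\ge2$ it vanishes, because $f_w=\operatorname{sign}\nabla\varphi_w$. At any other edge $w\notin S$ it is at most $8(k+1)/\{t\nu(w)\}$. Since $u$ is not rich,
$$\Delta_u(\psi_i)\le\delta_*+\delta_*/2+Ck^{-3}\le2\delta_*.$$

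Let $u$ be the core given by Lemma A.2. A vertex with $\psi_k=1$ and weight at least $k^5/t$ lies in $B$, so $u$ is marked. Consequently $u$ has a trim outside $\mathcal U$, and this trim satisfies the height condition. It must violate the weight condition, so $t\nu(u)e^{-hH}<q^2\Xi^{C_3}$.

Let $y$ be the word formed by the $h$ letters of $v$ outside $u$. Since $t\nu(v)>\Gamma$,
$$\nu(y)=\nu(v)/\nu(u)>\Gamma q^{-2}\Xi^{-C_3}e^{-hH}\ge\Gamma^{1/2}e^{-hH}.$$
By (7), such words have total mass at most $2\exp\{-c(\log\Gamma)^2/\ell\}=2\Xi^{-cC_4^2}$. Their number is therefore at most $e^{hH}\Xi^{C-cC_4^2}/\Gamma$.

The vertex $v$ is determined by $u$, its position and $y$. Multiply the two counts, sum over heights and positions, and add the vertices counted in Lemma A.3. With (9), this gives
$$|Z|\le s^\gamma\Xi^C+\Xi^{C-cC_4^2}(\mathcal E+s)/\Gamma,$$
where $c$ and $C$ do not depend on $C_4$. For large $C_4$, (10) now gives
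$$\mathcal E+s\le s^\gamma\exp\{C\ell^{3/4}(\log k)^{1/4}\}.$$
Taking logarithms shows that $\ell\le C\log(sk)$. Hence $\mathcal E+s\le M_1$. ∎

**Corollary A.6.** *Suppose in addition that $f^*,\xi\in\mathcal F_0$ and $\|\xi\|_\infty\le1/2$. Then $f$ can be taken in $\mathcal F_0$, with $|f-\xi|^2\le9M_1\le M$.*

*Proof.* The array $\sqrt{\pi(w)}$ is a flow of Euclidean norm one, orthogonal to $\mathcal F_0$. For $|\theta|=2\sqrt{M_1}$, apply the lemma with $\xi_w+\sqrt{\pi(w)}\,\theta$ in place of $\xi_w$. Condition (A1) permits this. Call the result $f^\theta$.

The vector $\sum_w\sqrt{\pi(w)}f^\theta_w$ lies within $\sqrt{M_1}$ of $\theta$, so it has positive inner product with $\theta$. By separation, zero lies in the convex hull of these vectors. Take the corresponding convex combination of the $f^\theta$. ∎

### A.6 Proof of Theorem 3.3

Define the quotient norm
$$\|e\|_Q=\min_{e'\in e+\mathcal N}\|e'\|=\max\{\langle f,e\rangle:f\in\mathcal F_0,\ \|f\|_\infty\le1\}.$$

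(a) Take $\beta^*\in\mathcal M_0(\beta^0)$ and $e=\hat\beta-\beta^*$. Let $f^*$ attain the maximum for $\beta^0$, and let $2\xi$ attain it for $e$. The flow $f$ of Corollary A.6 agrees with $f^*$ on $S$, so $\langle f,\beta^*\rangle=\langle f,\beta^0\rangle=\|\beta^*\|$. Therefore
$$\|\hat\beta\|\ge\langle f,\hat\beta\rangle\ge\|\beta^*\|+\tfrac12\|e\|_Q-\sqrt M\,|\Pi e| .$$
Since $\zeta\in\mathcal F_0$, (4) and Condition B give
$$R/2+\lambda_1\|e\|_Q/4\le\lambda_1\sqrt M\,|\Pi e| .$$
In particular, $\|e\|_Q\le4\sqrt M|\Pi e|$. Both $\Sigma$ and $\hat\Sigma$ vanish on $\mathcal N$. For $c_0\le1/32$, Proposition 2.1 thus gives
$$R\ge c\{|\Pi e|^2-c_0\|e\|_Q^2/M\}\ge c|\Pi e|^2/2 .$$
It follows that $R\le C\lambda_1^2M$ and $\|e\|_Q\le C\lambda_1M$.

(b) Use $\beta^0$ and $\beta^*$ from Appendix A.4, multiplied by a large scalar. The support $W$ of $\beta^*$ satisfies $s^{\gamma-\eta}\le|W|\le M$. The optimality condition is
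$$|D|^2\hat\Sigma e=\zeta-\lambda_1\hat f,$$
where $\hat f$ is a subgradient of $\|\cdot\|$ at $\hat\beta$. This equation shows that $\hat f\in\mathcal F_0$. Hence
$$\|\beta^*\|-\langle\hat f,\beta^*\rangle=\|\beta^*\|-\|\hat\beta\|+\langle\hat f,e\rangle\le2\|e\|_Q\le C\lambda_1M .$$

Put $g=\operatorname{sign}\beta^*$. The left side equals $\sum_{w\in W}|\beta_w^*|(1-g_w\hat f_w)$, a sum of nonnegative terms. Choose the scalar so that $\min_W|\beta_w^*|\ge2C\lambda_1M$. Then $g_w\hat f_w\ge1/2$ on $W$, and so $|g^T\hat\Sigma e|\ge c\lambda_1|W|$.

On the other hand, $g^T\hat\Sigma g\le2k|W|+c_0|W|^2/M\le Ck|W|$. The Cauchy–Schwarz inequality gives $R\ge c\lambda_1^2|W|/k$. ∎
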